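# Adaptive penalized empirical likelihood for high-dimensional generalized linear models with independent errors

Claude

*Autonomous unpublished manuscript*

We study sparse generalized linear models whose standardized errors are independent of the covariates and have an unknown law. Penalized selection followed by empirical likelihood gives an estimator with the oracle property and a chi-square profile ratio, when a known sparsity bound $\bar d$ satisfies $\bar d\log(p\vee n)\le n^{1-8\delta}$ for a fixed $\delta\in(0,1/16]$. We assume nondegenerate sub-Gaussian covariates, a rough initial estimator, a minimum signal condition, and moments and bounded derivatives of an order depending on $\delta$. The asymptotic covariance never exceeds that of Chen and Mao (2021), and it equals the semiparametric bound when the Fisher information is finite. For log-concave errors, under a further identification condition, the estimation error is at most $n^{6\delta+o(1)}$ times the Hellinger modulus of the error law at $\bar d\log(p\vee n)/n$. For uniform errors this modulus is of order $\bar d\log(p\vee n)/n$, the square of the usual rate. A lower bound in terms of the same modulus is proved for the linear model.

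AMS 2000 subject classifications: Primary 62F12; secondary 62J12.
Keywords and phrases: Adaptive estimation, Empirical likelihood, Generalized linear models, Oracle property.

## 1. INTRODUCTION

Empirical likelihood (EL) turns estimating equations into confidence regions with chi-square calibration (Owen [20]). For generalized linear models (GLMs), Chen and Cui [8] gained precision by adding equations derived from the variance function.

Tang and Leng [23] introduced penalized empirical likelihood (PEL) for a diverging number $p$ of parameters. Chen and Mao [9] applied it to the equations of [8], and stated an oracle property and a Wilks theorem for $p^2/n\to0$. Chang et al. [5, 6] allowed exponentially large $p$ under strong sparsity. For unpenalized estimating equations, Lin et al. [17] obtained root-$n$ normality for nearly $n^{2/3}$ parameters. Chang and Kuchibhotla [7] reached nearly linear dimension for least squares projection parameters.

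In these works the precision is fixed by the estimating equations supplied. However, Chen and Mao assume errors independent of the covariates, which carries more information than two conditional moments. In fixed dimension, adaptive estimators exploit this (Stone [22], Bickel [1], Newey [19]), and Müller et al. [18] did so with EL. Bradic et al. [4] and Feng et al. [12] optimized over classes of convex losses, the former in sparse models.

Irregular error laws even permit rates faster than root-$n$. Yi and Neykov [27] studied regression with errors known to be uniform. Kao et al. [15] and Compton and Valiant [11] obtained adaptive fast rates for a symmetric location parameter, the latter in terms of the Hellinger modulus. We know of no result that provides these gains adaptively in a high-dimensional GLM together with a limit distribution.

Under conditions (C1)–(C6) below, we strengthen the oracle theorem of [9] in three ways.

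1. The covariance is asymptotically no larger than theirs. It is semiparametrically efficient when the Fisher information is finite.
2. For log-concave errors, under an identification condition, the same estimator adapts its rate to the error law up to a factor $n^{6\delta+o(1)}$. Normality and the Wilks theorem persist at the faster rate.
3. The restriction $p^2/n\to0$ becomes $\bar d\log(p\vee n)\le n^{1-8\delta}$.

Our estimator differs from theirs. It uses sample splitting, and its penalty acts before the EL step. Our assumptions on covariate tails and smoothness are also stronger.

Several ideas are borrowed. Growing families of moment functions come from [19], and EL for pseudo-values from Jing et al. [14]. Our tail score is a smoothed relative of extremal quantile regression (Chernozhukov [10]). Using independent copies to remove the bias of Taylor terms follows Koltchinskii and Li [16], [7] and Bonhomme et al. [3].

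Section 2 gives the method and the results, and Section 3 comments on computation. The proofs are in the Appendix. No numerical study is reported.

## 2. PENALIZED EMPIRICAL LIKELIHOOD

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and

$$Y=G(\eta)+s(\eta)\varepsilon,\qquad \eta=X^T\beta_0,\qquad s=(V\circ G)^{1/2}.$$

The functions $G$ and $V$ are known. The error $\varepsilon\sim F$ is independent of $X$, with mean $0$ and variance $\sigma_0^2$. This is the independence assumption of [9], in the standardized form of their Section 4.

Write $\theta=(\sigma^2,\beta)$, $\mathcal A=\{j:\beta_{0j}\ne0\}$, $d=|\mathcal A|\ge1$ and $\theta_1=(\sigma^2,\beta_{\mathcal A})$. Put

$$e(y,t)=\frac{y-G(t)}{s(t)},\qquad a=\frac{G'}{s},\qquad b=\frac{s'}{s},$$

so that $\partial_te=-(a+be)$.

Choose $\delta\in(0,1/16]$, a bound $\bar d\ge d$, and a set $\mathcal C\subset\mathbb R$, which may be empty. Let $K$ be the least integer with $8K\delta>1$, and let

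$$L=\log n,\quad L_p=\log(p\vee n),\quad \nu=n^\delta,\quad \gamma=\nu^8\bar dL_p/n,\quad T=\lceil1/\delta\rceil .$$

A *new block* consists of $N=\lfloor n/L\rfloor$ unused observations, and avg denotes the average over the current block. We write $\xi\prec x$, or $\xi=O_\prec(x)$, if $\xi/(n^\epsilon x)\to0$ in probability for every $\epsilon>0$. Unmarked norms are Euclidean or operator norms.

Let $\Phi(u)=1/(1+e^{-u})$ and $\mathcal C_r=\mathcal C\cap r\mathbb Z\cap[-L^2,L^2]$. Define

$$m=\mathrm E\,\Phi'\Big(\frac{\varepsilon-c}{r}\Big),\quad \tau=\min\Big\{\mathrm E\,\Phi\Big(\frac{\varepsilon-c}{r}\Big),\,1-\mathrm E\,\Phi\Big(\frac{\varepsilon-c}{r}\Big)\Big\},\quad H(r)=\max_{c\in\mathcal C_r}\frac{m^2}{\tau},$$

with $\max\emptyset=0$. Since $\Phi'=\Phi(1-\Phi)$, we have $m\le\tau$.

Let $r_n$ be the smallest $\nu^{-t}$, $2\le t\le T$, such that $H(\nu^{-j})\ge2\gamma$ for all $2\le j\le t$. Put $r_n=1$ if there is none. The procedure does not use $r_n$.

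**Step 1: refinement and selection.** Compute an initial estimator $\tilde\beta$ on a new block. For the current $\tilde\beta$, write $\tilde\eta_i=X_i^T\tilde\beta$ and $\tilde e_i=e(Y_i,\tilde\eta_i)$. For $r=\nu^{-2},\dots,\nu^{-T}$ in turn, do the following.

(a) On a new block, form the sample versions $\hat m,\hat\tau$ from the $\tilde e_i$, and maximize $\hat m^2/\hat\tau$ over $\mathcal C_r$. Stop if the maximum is below $\gamma$. Otherwise the round is *successful*; let $c$ be a maximizer.

(b) On another new block, put $y_i=r\Phi\{(\tilde e_i-c)/r\}/\hat m$ and $\tilde x_i=\{a(\tilde\eta_i)+cb(\tilde\eta_i)\}X_i$. Replace $\tilde\beta$ by the $\beta$-part of a minimizer over $(\mu,\beta)$ of

$$\tfrac12\operatorname{avg}\{y_i-\mu-\tilde x_i^T(\beta-\tilde\beta)\}^2+\lambda\|\beta\|_1,\qquad \lambda=L^4r\nu^{-4}\bar d^{-1/2}.\tag{1}$$

Let $(\hat r,\hat c,\hat\tau)$ be the values in the last successful round, with $\hat r=1$ if there is none. Put $\hat{\mathcal A}=\{j:|\tilde\beta_j|>\hat r\nu^{-3}\}$ and set the other coordinates of $\tilde\beta$ to zero.

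**Step 2: estimating functions.** Let $g_j(z)$ be a nonzero multiple of $z^{j-1}e^{-z^2}$ with $(1+|z|)^k|g_j^{(k)}(z)|\le1$ for $0\le k\le K$. Put

$$\psi(z)=\big(z,\ z^2,\ \hat\tau^{-1/2}\Phi\{(z-\hat c)/\hat r\},\ g_1(z),\dots,g_{\lceil L\rceil}(z)\big)^T,$$

omitting the third entry if no round succeeded. With $\psi$ held fixed, define

$$u_1=\mathrm E\psi'(\varepsilon),\qquad u_2=\mathrm E\,\varepsilon\psi'(\varepsilon),\qquad \Sigma=\operatorname{Cov}\psi(\varepsilon)+L^{-1}\mathrm{Id}.$$

Compute their sample versions $\hat u_1,\hat u_2,\hat\Sigma$ from the $\tilde e_i$ of a new block. Let $\Gamma_i=a(\tilde\eta_i)\hat u_1+b(\tilde\eta_i)\hat u_2$, and let $\psi_{ik}$ be the $k$th Taylor coefficient of $t\mapsto\psi\{e(Y_i,t)\}$ at $\tilde\eta_i$.

**Step 3: correction.** Given estimators $D^{(1)},\dots,D^{(K-1)}$ of $\Delta=\beta_0-\tilde\beta$, form on a new block

$$U_i=\sum_{k=0}^{K-1}\psi_{ik}\prod_{l=1}^kX_i^TD^{(l)}+\Gamma_iX_i^TD^{(1)}+L^{-1/2}\varsigma_i,$$

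where the $\varsigma_i$ are vectors of independent random signs. For $\alpha=(D,\mu)$, with $D$ supported on $\hat{\mathcal A}$ and $\mu_1=0$, define $J_i\alpha=\Gamma_iX_i^TD+\mu$. Put

$$\hat M=\operatorname{avg}J_i^T\hat\Sigma^{-1}J_i,\qquad \hat\alpha=\hat M^{-1}\operatorname{avg}J_i^T\hat\Sigma^{-1}U_i .$$

The estimator of level $0$ is $D=0$. An estimator of level $j$ is the $D$-part of $\hat\alpha$, computed from $K-1$ estimators of level $j-1$ built on disjoint blocks. Level $K$ is computed once, using as its block all the remaining $n_1=n\{1-o(1)\}$ observations.

Write $\theta(\alpha)=(\mu_2,\tilde\beta+D)$. On the last block, define

$$Z_i(\theta)=\theta\{\hat\alpha+\hat M^{-1}J_i^T\hat\Sigma^{-1}(U_i-J_i\hat\alpha)\}-\theta,$$

$$\ell_p(\theta)=\inf\Big\{-\sum_i\log(n_1\pi_i):\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iZ_i(\theta)=0\Big\}.$$

The criterion is infinite unless $\beta$ vanishes outside $\hat{\mathcal A}$, which corresponds to adaptive lasso weights $0$ and $\infty$. Its unique global minimizer is $\hat\theta=\theta(\hat\alpha)$.

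We use the following conditions, with constants independent of $n$.

- **(C1)** $F$ does not depend on $n$, has at least three support points, and satisfies $\mathrm E|\varepsilon|^{1/(2\delta)}<\infty$.
- **(C2)** $\|u^TX\|_{\psi_2}\le C\|u\|$ for all $u$. The eigenvalues of $\mathrm E\{a(\eta)^2X_{\mathcal A}X_{\mathcal A}^T\}$, and those of $\operatorname{Cov}[\{a(\eta)+cb(\eta)\}X]$ for $c\in\mathcal C$, are at least $c_0>0$.
- **(C3)** Within distance $1$ of the support of $\eta$, $s$ is positive, and $a$, $b$ and their first $K-1$ derivatives are continuous and bounded by $C$.
- **(C4)** $\bar dL_p\le n^{1-8\delta}$, that is, $\gamma\le1$.
- **(C5)** $\min_{j\in\mathcal A}|\beta_{0j}|\ge2r_n\nu^{-3}$.
- **(C6)** The initial estimator satisfies $\|\tilde\beta-\beta_0\|\prec n^{-4\delta}$.

**Remark 2.1.** Since $r_n\le1$, (C5) is weaker than the constant lower bound in [9]. Their range $p^2/n\to0$ is covered by taking $\bar d=p$ and $\delta$ slightly below $1/16$. Then $K=3$, and (C1) asks for slightly more than eight moments, as they do.

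**Remark 2.2.** Any initial estimator with rate $(\bar dL_p/N)^{1/2}$ satisfies (C6). For $\bar d=p$, this is weaker than the rate taken for the least squares start in [9]. For large $p$, it is the usual lasso rate [2].

We begin with the rate of convergence.

**Theorem 2.1.** *Under (C1)–(C6), $\|\hat\theta-\theta_0\|=O_p\{(d/n)^{1/2}\}$ and $\|\hat\beta-\beta_0\|\prec r_n\nu^{-4}$.*

For positive definite $2\times2$ matrices $I$ and $R$, define the symmetric matrix $B(I,R)$ by

$$(v_0,v)^TB(I,R)^{-1}(v_0,v)=\operatorname{tr}\big[I\operatorname{Cov}\{(a(\eta)h,\,b(\eta)h)^T\}\big]+(\mathrm E\chi)^TR^{-1}\mathrm E\chi,\tag{2}$$

where $h=X_{\mathcal A}^Tv$ and $\chi=(a(\eta)h,\ 2\sigma_0^2b(\eta)h+v_0)^T$. Put

$$R_0=\operatorname{Cov}\{(\varepsilon,\varepsilon^2)^T\},\qquad I_n=(u_1,u_2)^T\Sigma^{-1}(u_1,u_2),\qquad B_n=B(I_n,R_0+L^{-1}\mathrm{Id}).$$

The matrix $B_n$ is random only through $(\hat r,\hat c,\hat\tau)$. Let $B_{\rm CM}$ be the covariance in Theorem 2.2 of [9], for any weight function for which it exists.

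**Theorem 2.2.** *Under (C1)–(C6), the following hold.*

(i) (Sparsity) *$\mathrm P(\{j:\hat\beta_j\neq0\}=\mathcal A)\to1$.*

(ii) (Asymptotic normality) *If $q$ is fixed and $W_n\in\mathbb R^{q\times(d+1)}$ satisfies $W_nW_n^T\to\Xi$, then $n^{1/2}W_nB_n^{-1/2}(\hat\theta_1-\theta_{10})\to N(0,\Xi)$ in distribution.*

(iii) (Covariance bounds) *$B_n\preceq\{1+o(1)\}B_{\rm CM}$. Moreover, the $\beta$-block of $B_n/n$ has norm $O_\prec\{r_n^2\nu^{-8}/(\bar dL_p)\}$.*

(iv) (Efficiency) *Suppose that $F$ has an absolutely continuous density $f$, and that $S_1=-f'/f$ and $S_2=zS_1-1$ belong to $L^2(F)$. Let $I_F$ be their covariance matrix. Then $B_*=B(I_F,R_0)$ is the inverse of the semiparametric information for $\theta_1$ when $\mathcal A$ is known, and $\|B_*^{-1/2}B_nB_*^{-1/2}-\mathrm{Id}\|\to0$.*

Confidence regions require no knowledge of $B_n$ or of the rate.

**Theorem 2.3.** *Assume (C1)–(C6). Let $Q_n\in\mathbb R^{q\times(p+1)}$, with $q$ fixed, and suppose that its columns corresponding to $\theta_1$ have rank $q$. Then*

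$$2\Big\{\inf_{\theta:\,Q_n\theta=Q_n\theta_0}\ell_p(\theta)-\ell_p(\hat\theta)\Big\}\to\chi^2_q\quad\text{in distribution.}$$

To make the rate explicit, define the Hellinger modulus $\omega_F$ by

$$\rho_F(t)=-\log\int\{f(z)f(z-t)\}^{1/2}dz,\qquad \omega_F(x)=\sup\{t\ge0:\rho_F(t)\le x\}.$$

**Theorem 2.4.** *Let $F$ have a log-concave density $f$.*

(i) *If $\mathcal C$ contains all points within a fixed positive distance of the support of $F$, then $r_n\le n^{10\delta+o(1)}\omega_F(\bar dL_p/n)$. Hence, under (C1)–(C6),*

$$\|\hat\beta-\beta_0\|\prec n^{6\delta}\,\omega_F(\bar dL_p/n).$$

(ii) *Let $G(t)=t$, $V\equiv1$ and $d\le n$, and let $X$ be sub-Gaussian as in (C2). Fix $\beta^*$ supported on $\mathcal A$ and put $t_n=\omega_F(d/n)/L^2$. For large $n$, every estimator, even one that knows $F$ and $\mathcal A$, has error at least $t_n/8$ with probability at least $1/3$ at some $\beta$ supported on $\mathcal A$ with $\|\beta-\beta^*\|\le t_n$.*

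**Remark 2.3.** The proof shows that $\omega_F(kx)\le k\omega_F(x)$ for $k\ge1$. So in the linear model, if $\bar dL_p\le dn^{o(1)}$, the rate in (i) is optimal for each log-concave $F$ up to a factor $n^{6\delta+o(1)}$.

For uniform errors, which are used in three of the four simulations of [9], $\omega_F(x)\asymp x$ as $x\to0$. In the setting of (i), each coefficient then has standard error at most $n^{6\delta+o(1)}(\bar dL_p)^{1/2}/n$, and signals of size $n^{8\delta}\bar dL_p/n$ are selected. When $\delta$ and $\bar dL_p$ are small, both are far below $n^{-1/2}$.

## 3. COMPUTATION

### 3.1 Algorithm

For fixed $\delta$, the estimator requires boundedly many grid searches of polynomial size, lasso fits and least squares fits. The profile ratio is a convex problem with a $q$-dimensional multiplier. The number of blocks grows quickly as $\delta$ decreases, so the construction is an asymptotic one.

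### 3.2 Choice of the tuning parameters

Suppose that $\operatorname{Cov}(X)$ has eigenvalues bounded away from zero. One may then take $\mathcal C=\mathbb R$ in the linear model. For $G(t)=e^t$ and $V(t)=t^2$, one may take $\mathcal C=\{c:|1+c|\ge c_1\}$ with any fixed $c_1>0$.

In these two models a nonempty $\mathcal C$ excludes an intercept. The choice $\mathcal C=\emptyset$ allows an intercept and retains Theorems 2.1–2.3 with $r_n=1$, but not Theorem 2.4(i).

## APPENDIX A. PROOFS OF THEOREMS

We write $x\lesssim y$ if $x\le n^{o(1)}y$ with a deterministic factor, and "whp" for "with probability tending to one". We use four standard facts.

**(F1)** If $u$ is independent of $X_i$, then $|X_i^Tu|\le L\|u\|$ except with probability $2e^{-L^2/C}$.

**(F2)** For $N$ i.i.d. vectors in $\mathbb R^k$ with sub-Gaussian norm at most $A$, the sample second-moment matrix is within $CA^2[\{(k+t)/N\}^{1/2}+(k+t)/N]$ of its mean, except with probability $2e^{-t}$ ([25], Remark 5.40).

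**(F3)** For independent centered $k_1\times k_2$ matrices $A_i$,

$$\mathrm E\Big\|\sum A_i\Big\|^2\le C\log^2(k_1+k_2)\Big\{\Big\|\sum \mathrm EA_iA_i^T\Big\|+\Big\|\sum \mathrm EA_i^TA_i\Big\|+\mathrm E\max_i\|A_i\|^2\Big\}$$

([24], Theorem I).

**(F4)** Suppose that random $q$-vectors $z_{ni}$ satisfy $\sum z_{ni}\to N(0,\mathrm{Id})$ in distribution, and that $\sum z_{ni}z_{ni}^T\to\mathrm{Id}$ and $\max\|z_{ni}\|\to0$ in probability. Then twice the negative log EL ratio for mean zero tends to $\chi_q^2$ ([13], Theorem 2.1).

The convex hull condition of that theorem holds automatically. If it failed, some unit $u$ would have $u^Tz_{ni}\ge0$ for all $i$. This would give $\sum(u^Tz_{ni})^2\le\max\|z_{ni}\|\,\|\sum z_{ni}\|=o_p(1)$.

**Lemma 1.** *Let $E_i(t)=e(Y_i,\eta_i+t)$, $|c|\le L^2$, $0<r\le1$ and $\phi_i=\Phi'\{(\varepsilon_i-c)/r\}+n^{-2}$. For $|t|\le r/\nu$ and $1\le k\le K$,*

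$$|E_i^{(k)}(t)|\le C(1+|\varepsilon_i|),\qquad 1+|E_i(t)|\asymp1+|\varepsilon_i|,\qquad (1+|\varepsilon_i|)^K\Big|\Phi^{(k)}\Big(\frac{E_i(t)-c}{r}\Big)\Big|\lesssim\phi_i .$$

*Hence $|\partial_t^k\Phi\{(E_i(t)-c)/r\}|\lesssim r^{-k}\phi_i$. Also,*

$$\mathrm E\big[|\varepsilon-c|\,\Phi'\{(\varepsilon-c)/r\}\big]\lesssim r(m+n^{-2}).\tag{3}$$

*Proof.* The first two bounds follow from (C3), $E_i'=-(a+bE_i)$ and $E_i(0)=\varepsilon_i$. For the third, we use $|\Phi^{(k)}|\le C\Phi'$, $\Phi'(u+v)\le e^{|v|}\Phi'(u)$ and $\Phi'(u)\le e^{-|u|}$.

If $|\varepsilon_i|\le4L^2$, then $|E_i(t)-\varepsilon_i|\le r$ for large $n$, which gives the bound. Otherwise $|E_i(t)-c|\ge|\varepsilon_i|/2$, and the left side is at most $C(1+|\varepsilon_i|)^Ke^{-|\varepsilon_i|/2}\le n^{-2}$.

The chain rule gives the derivative bound. Finally, (3) follows from $|u|\Phi'(u)\le3L\{\Phi'(u)+n^{-3}\}$. □

**Lemma 2.** *After Step 1, $\|\Delta\|\prec\hat r\nu^{-4}$, and whp $\hat r\le r_n$ and $\hat{\mathcal A}=\mathcal A$. On the event that some round succeeds, $\hat\tau/\tau=1+o_p(1)$ and whp $m^2/\tau\ge\gamma/2$ at $(\hat c,\hat r)$.*

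*Proof.* Consider a round that starts with $\|\Delta\|\prec r\nu^{-2}$, as the first does by (C6). We show that, if successful, it ends with error $O_\prec(r\nu^{-4})$. This supplies the hypothesis for the next round. Put $h_i=X_i^T\Delta$, so that $\tilde e_i=E_i(-h_i)$. By (F1), $\max|h_i|\prec r\nu^{-2}$.

*Part (a).* By Lemma 1, replacing $\tilde e_i$ by $\varepsilon_i$ changes the values of $\Phi$ and $\Phi'$ by $O_\prec(\nu^{-2}\phi_i)$. By Bernstein's inequality, a block average of i.i.d. $[0,1]$-valued variables with mean $x$ has error

$$O_\prec\{(x/n)^{1/2}+1/n\}=O_\prec\{\nu^{-4}(x+\gamma)\},$$

uniformly over the polynomially many grid points. Thus, uniformly on $\mathcal C_r$,

$$|\hat m-m|\prec\nu^{-2}(m+\gamma),\qquad|\hat\tau-\tau|\prec\nu^{-2}(\tau+\gamma).$$

Now $\hat m^2/\hat\tau\ge\gamma$ implies $\hat\tau\ge\hat m\ge\gamma$, and $m^2/\tau\ge2\gamma$ implies $\tau\ge m\ge2\gamma$. In either case $\hat m/m$ and $\hat\tau/\tau$ are $1+O_\prec(\nu^{-2})$. So whp the round succeeds if $H(r)\ge2\gamma$, and success implies $m^2/\tau\ge\gamma/2$.

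*Part (b).* Condition on the earlier blocks. A second-order Taylor expansion, Lemma 1 and (3) give

$$\mathrm E(y_i\mid X_i)=\mu_0+\frac m{\hat m}\{a(\eta_i)+cb(\eta_i)\}h_i+O_\prec(r|h_i|+h_i^2/r)=\mu_0+\tilde x_i^T\Delta+w_i,$$

where $\mu_0$ is constant and $w=\max|w_i|\prec r\nu^{-4}$.

Let $\zeta_i=y_i-\mathrm E(y_i\mid X_i)$. Then $|\zeta_i|\le r/\gamma$. On $\{|h_i|\le r/\nu\}$, Lemma 1 bounds its conditional variance by $3r^2\tau/\hat m^2\le Cr^2/\gamma$. The centered i.i.d. variables $\zeta_i\tilde x_{ij}1\{|h_i|\le r/\nu\}$ therefore have $k$th absolute moments at most $k!(CL^2)^k(r^2/\gamma)(r/\gamma)^{k-2}$ for $k\ge2$.

Whp all these indicators equal one and $\|\operatorname{avg}\tilde x_i\|_\infty\le CL^2$. Bernstein's inequality, applied also to $\operatorname{avg}\zeta_i$, gives whp

$$\|\operatorname{avg}\zeta_i(\tilde x_i-\operatorname{avg}\tilde x)\|_\infty\le CL^2r\Big\{\Big(\frac{L_p}{N\gamma}\Big)^{1/2}+\frac{L_p}{N\gamma}\Big\}\le\frac\lambda2 .$$

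Let $u$ be the error of the new estimator, and let $|u|_N$ be the empirical standard deviation of $\tilde x_i^Tu$. The optimality condition for (1) yields

$$|u|_N^2\le w|u|_N+2\lambda\|u_{\mathcal A}\|_1-\tfrac12\lambda\|u\|_1,$$

and hence

$$|u|_N^2+\lambda\|u\|_1\le w^2+4\lambda\sqrt d\,\|u\|.\tag{4}$$

Put $k=\lceil\nu\bar d\rceil$. Apply (F2) to the vectors $(1,\{a(\eta_i)+cb(\eta_i)\}X_i)$, with a union bound over supports of size $k$. Replacing $\eta_i$ by $\tilde\eta_i$ changes the scalar weights by $O_\prec(\nu^{-2})$. By (C2) and (C4), whp $c_2\|v\|\le|v|_N\le CL^2\|v\|$ for all $k$-sparse $v$, where $c_2>0$ is a constant. Splitting a general $v$ into groups of $k$ coordinates of decreasing magnitude, as in [2], gives

$$|v|_N\ge c_2\|v\|-CL^2\|v\|_1/\sqrt k .$$

Let $\bar w=w+\lambda\bar d^{1/2}\prec r\nu^{-4}$. If $\|u\|\ge\bar w$, the right side of (4) is at most $5\bar w\|u\|$. Then $\|u\|_1\prec\bar d^{1/2}\|u\|$, so $|u|_N\ge c_2\|u\|/2$ whp, and (4) gives $\|u\|\le C\bar w$. In both cases $\|u\|\prec r\nu^{-4}$.

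There are boundedly many rounds, so $\hat r\le r_n$ whp and the final error is $O_\prec(\hat r\nu^{-4})$. If no round succeeds, this bound is (C6). By (C5), thresholding whp recovers $\mathcal A$ and does not increase the error. □

From now on we condition on Step 1. We argue along an arbitrary sequence of outcomes satisfying Lemma 2, with $\prec$ replaced by $\lesssim$. Such outcomes have probability tending to one. Write $r=\hat r$, $c=\hat c$, $h_i=X_i^T\Delta$, and

$$\kappa=\max\Big\{1,\frac m{r\sqrt\tau}\Big\},\qquad\varrho=\kappa r,\qquad\Lambda_i=1+\varepsilon_i^2+\frac{\phi_i}{\varrho\sqrt\tau}.$$

If no round succeeded, take $\kappa=\varrho=1$ and $\Lambda_i=1+\varepsilon_i^2$. In both cases $\gamma/2\le\varrho^2\le1$ and $d/n\le\nu^{-8}\gamma$. After a success we also have $\varrho\sqrt\tau\ge m\ge\gamma/2$. Together with (C1) and Lemma 1, this gives

$$\mathrm E\Lambda_i\le C,\qquad\mathrm E\Lambda_i^2\le C\varrho^{-2},\qquad\mathrm E\max_i\Lambda_i^2\le C(\gamma^{-2}+\nu^8),\tag{5}$$

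$$\|\partial_t^k\psi\{E_i(t)\}\|\lesssim\kappa r^{1-k}\Lambda_i\qquad(1\le k\le K,\ |t|\le r/\nu).\tag{6}$$

Rescale the parameter to $\alpha=(\kappa D,\mu)$, and rescale $J_i$ and $\hat M$ accordingly. This does not change the estimator. Let $\alpha_0=(\kappa\Delta,\mathrm E\psi(\varepsilon))$. Define $J_i^\circ$ like $J_i$, with $\Gamma_i$ replaced by $\Gamma_i^\circ=a(\eta_i)u_1+b(\eta_i)u_2$, and put $M=\mathrm EJ_i^{\circ T}\Sigma^{-1}J_i^\circ$.

**Lemma 3.** *We have $\|\hat u_l-u_l\|\prec\kappa\nu^{-4}$ and $\|\hat\Sigma-\Sigma\|\prec\nu^{-4}$. The matrices $\Sigma$, $M$ and their inverses have norms $\lesssim1$. On every block of Step 3, $\|\hat M-M\|\prec\nu^{-4}$ and, with $\bar X_i=(1,X_{i\mathcal A})$,*

$$\|\operatorname{avg}\Lambda_i\bar X_i\bar X_i^T\|\prec1,\qquad\|\operatorname{avg}J_i^T\hat\Sigma^{-1}(\psi_{i1}+\Gamma_i)X_{i\mathcal A}^T\|\prec\kappa\nu^{-4}.\tag{7}$$

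*Proof.* By Lemma 1, the functions $\psi'\{E_i(t)\}$ and $E_i(t)\psi'\{E_i(t)\}$ have norms $\lesssim\kappa\Lambda_i$, and their derivatives have norms $\lesssim\kappa\Lambda_i/r$. Thus $\|u_l\|\lesssim\kappa$, and replacing $\tilde e_i$ by $\varepsilon_i$ changes $\hat u_l$ by $O_\prec(\kappa\nu^{-4})$. By (5), the remaining sampling error is $O_\prec\{\kappa(n\gamma)^{-1/2}\}=O_\prec(\kappa\nu^{-4})$.

Similarly, (5) and (6) give $\operatorname{avg}\|\psi(\tilde e_i)-\psi(\varepsilon_i)\|^2\prec\nu^{-8}$. The centered vector $\psi(\varepsilon)-\mathrm E\psi(\varepsilon)$ has second moment $\lesssim1$ and fourth moment $\lesssim1/\gamma$. Since $\Sigma\succeq L^{-1}\mathrm{Id}$, the assertions on $\Sigma$ and $\hat\Sigma$ follow.

Next let $x=(v,w)$ be a parameter direction. If $\kappa=1$, the first entry of $J_i^\circ x$ is $a(\eta_i)X_{i\mathcal A}^Tv$. If $\kappa>1$, then by (3) its third entry is

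$$\{1+o(1)\}\{a(\eta_i)+cb(\eta_i)+o(1)\}X_{i\mathcal A}^Tv+w_3 .$$

In both cases (C2) gives $\mathrm E\|J_i^\circ x\|^2\ge c_0\|v\|^2/2$. Also $(\mathrm E\|J_i^\circ x\|^2)^{1/2}\ge\|w\|-n^{o(1)}\|v\|$. Hence $\|M^{-1}\|\lesssim1$.

The $O(L)$ rows of $\Sigma^{-1/2}J_i^\circ$ have sub-Gaussian norms $\lesssim1$, so $\|M\|\lesssim1$. Since $\max\|\Gamma_i-\Gamma_i^\circ\|\prec\kappa\nu^{-4}$, (F2) gives $\|\hat M-M\|\prec\nu^{-4}$.

For (7), condition on Step 2 and on the covariates of the block. We have $\max(\|J_i\|+\|\bar X_i\|)\prec\sqrt d$. By (6), $\mathrm E(\psi_{i1}\mid X_i)+\Gamma_i=O_\prec(\kappa\nu^{-4})$ uniformly in $i$. So the conditional means of both averages obey (7).

Apply (F3) and (5) to the centered parts, after dividing the second by $\kappa$. Each has norm

$$O_\prec\Big\{\Big(\frac d{n\gamma}\Big)^{1/2}+\frac dn(\gamma^{-1}+\nu^4)\Big\}=O_\prec(\nu^{-4}).\qquad□$$

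We now condition on Step 2 in the same way. Put $\xi_i=\psi(\varepsilon_i)-\mathrm E\psi(\varepsilon)+L^{-1/2}\varsigma_i$. This vector is independent of $X_i$ and has covariance $\Sigma$.

**Lemma 4.** *There is $\epsilon_0>0$ such that, at level $K$,*

$$\hat\alpha-\alpha_0=\hat M^{-1}\operatorname{avg}J_i^T\hat\Sigma^{-1}\xi_i+\mathcal R,\tag{8}$$

*where $\|\mathcal R\|\prec n^{-\epsilon_0}(d/n)^{1/2}$, and $|x^T\mathcal R|\prec n^{-1/2-\epsilon_0}$ for every deterministic sequence of unit vectors $x$.*

*Proof.* We show by induction that an estimator $D$ of level $j\le K-1$ satisfies

$$\kappa\|D-\Delta\|\prec(d/n)^{1/2}+\varrho\nu^{-4(j+1)},\qquad\kappa|x^T(D-\Delta)|\prec n^{-1/2}+\nu^{-4(j+1)}.\tag{9}$$

The second bound is asserted for all deterministic sequences of unit vectors. Its failure probability therefore tends to zero uniformly in $x$, so it also holds for random unit vectors independent of $D$.

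For $j=0$, (9) is Lemma 2. Suppose that $D^{(1)},\dots,D^{(K-1)}$ satisfy (9). Then $\|D^{(l)}\|\prec r\nu^{-4}$, and (F1) gives $\max_i|X_i^TD^{(l)}|\prec r\nu^{-4}$ on the new block.

Note that $J_i\alpha_0+\xi_i=\psi(\varepsilon_i)+\Gamma_ih_i+L^{-1/2}\varsigma_i$. Expanding $\psi(\varepsilon_i)=\psi\{e(Y_i,\tilde\eta_i+h_i)\}$ and telescoping the products gives

$$U_i-J_i\alpha_0-\xi_i=\sum_{l=1}^{K-1}T_{il}\,X_i^T(D^{(l)}-\Delta)+R_i,\tag{10}$$

where

$$T_{il}=1\{l=1\}(\psi_{i1}+\Gamma_i)+\sum_{k=l\vee2}^{K-1}\psi_{ik}\,h_i^{k-l}\prod_{l'<l}X_i^TD^{(l')}.$$

By (6), uniformly in $i$, we have $\|R_i\|\prec\varrho\nu^{-4K}\Lambda_i$, and the last sum has norm $O_\prec(\kappa\nu^{-4}\Lambda_i)$. Put

$$\mathcal T_l=\kappa^{-1}\hat M^{-1}\operatorname{avg}J_i^T\hat\Sigma^{-1}T_{il}X_{i\mathcal A}^T .$$

Since $\|J_i(v,w)\|\lesssim|X_{i\mathcal A}^Tv|+\|w\|$, (7) and the Cauchy–Schwarz inequality give $\|\mathcal T_l\|\prec\nu^{-4}$. The same argument bounds the contribution of the $R_i$. Hence (8) holds on this block with

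$$\mathcal R=\sum_l\mathcal T_l\,\kappa(D^{(l)}-\Delta)+O_\prec(\varrho\nu^{-4K}).\tag{11}$$

Given the covariates, the leading term of (8) is centered, and its covariance has norm $O_\prec(1/n)$. The matrix $\mathcal T_l$ is independent of $D^{(l)}$, so the second bound in (9) applies in the direction $\mathcal T_l^Tx$. This proves (9) at level $j+1$ when $j+1\le K-1$.

Finally, insert (9) with $j=K-1$ into (11). The lemma follows with $\epsilon_0=\min(4\delta,\,4K\delta-1/2)$. □

**Proof of Theorems 2.1 and 2.2.** We first identify $B_n$. Undo the scaling by $\kappa$ and take the $\theta_1$-block of $M^{-1}$. By the Schur complement formula, the quadratic form of its inverse is

$$\min_w\mathrm E\|\Sigma^{-1/2}\{\Gamma^\circ h+(0,v_0,w)\}\|^2 .$$

Split the vector in braces into its centered part and its mean. The centered part contributes the trace in (2), with $I=I_n$. The first two entries of the mean are $\mathrm E\chi$, and minimizing over the others gives $(\mathrm E\chi)^T(R_0+L^{-1}\mathrm{Id})^{-1}\mathrm E\chi$. So this block is $B_n$.

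*Part (iii).* Keeping only the first two entries of $\psi$ shows that $I_n\succeq\{1-o(1)\}I_0$, where $I_0=\operatorname{diag}(1,2\sigma_0^2)R_0^{-1}\operatorname{diag}(1,2\sigma_0^2)$. Therefore

$$(v_0,v)^TB_n^{-1}(v_0,v)\ge\{1-o(1)\}\,\mathrm E(\chi^TR_0^{-1}\chi).\tag{12}$$

By (C2), this also gives $\|B_n\|\le C$.

At $\theta_0$, the estimating function of [9] has the form $A(X)(\varepsilon,\varepsilon^2-\sigma_0^2)^T$. Its covariance is $\mathrm E(AR_0A^T)$, and its expected derivative in the direction $(v_0,v)$ is $-\mathrm E(A\chi)$. By block inversion, the quadratic form of $B_{\rm CM}^{-1}$ is

$$\mathrm E(A\chi)^T\{\mathrm E(AR_0A^T)\}^{-1}\mathrm E(A\chi)\le\mathrm E(\chi^TR_0^{-1}\chi),$$

where we used the Cauchy–Schwarz inequality. With (12), this proves the first claim. The second follows from $\|M^{-1}\|\lesssim1$ and $\kappa^{-2}\le2r_n^2/\gamma$.

*Theorem 2.1 and part (i).* By Lemma 3, the conditional covariance of the leading term of (8) is $\{1+o_p(1)\}M^{-1}/n$ in the Loewner sense. Since $\|B_n\|\le C$ and $\kappa\ge1$, Lemma 4 gives $\|\hat\theta-\theta_0\|=O_p\{(d/n)^{1/2}\}$. It also gives

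$$\|\hat\beta-\beta_0\|\prec\kappa^{-1}(d/n)^{1/2}\le\sqrt2\,r_n\nu^{-4}.$$

Together with Lemma 2 and (C5), this proves (i).

*Part (ii).* Let $x^TM^{-1}x=1$, so that $\|x\|\lesssim1$, and put $w_i=\hat\Sigma^{-1}J_i\hat M^{-1}x$. Let $\hat M_{-i}$ be $\hat M$ without its $i$th summand. That summand has norm $O_\prec(d/n)$, so $\max\|\hat M_{-i}^{-1}\|\prec1$. The Woodbury identity gives

$$\|\hat\Sigma^{-1/2}J_i\hat M^{-1}x\|\le\|\hat\Sigma^{-1/2}J_i\hat M_{-i}^{-1}x\|.$$

Since $\hat M_{-i}$ is independent of $X_i$, (F1) yields $\max\|w_i\|\prec1$.

Given the covariates, the variables $w_i^T\xi_i$ are independent and centered, with average variance $1+o_p(1)$. Moreover,

$$n_1^{-2}\sum_i\mathrm E\{(w_i^T\xi_i)^4\mid X\}\prec(n\gamma)^{-1}\le\nu^{-8}.\tag{13}$$

Lyapunov's theorem and Lemma 4 give $\sqrt n\,x^T(\hat\alpha-\alpha_0)\to N(0,1)$. The Cramér–Wold device proves (ii).

*Part (iv).* For $y\in\mathbb R^2$, put $S_y=y_1S_1+y_2S_2$. Integration by parts gives

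$$y^TI_ny=\sup_{v\ne0}\frac{\operatorname{Cov}\{v^T\psi(\varepsilon),S_y(\varepsilon)\}^2}{\operatorname{Var}\{v^T\psi(\varepsilon)\}+\|v\|^2/L}\le y^TI_Fy .$$

The span of the $g_j$ is dense in $C_0(\mathbb R)$, and hence in $L^2(F)$. Taking fixed finite combinations that approximate $S_y$ shows that $I_n\to I_F$, uniformly in the outcome of Step 1. Since $I_F\succeq I_0$ is positive definite, (2) gives the stated convergence.

The semiparametric information in the direction $(v_0,v)$ is the infimum of

$$\mathrm E[h\{a(\eta)S_1(\varepsilon)+b(\eta)S_2(\varepsilon)\}+g(\varepsilon)]^2$$

over scores $g\in L^2(F)$ with $\mathrm Eg=\mathrm E\varepsilon g=0$ and $\mathrm E\varepsilon^2g=v_0$. Scores for the law of $X$ are orthogonal to these functions and can be ignored.

By independence, this expression equals the trace in (2), with $I=I_F$, plus $\mathrm E\tilde g^2$, where $\tilde g=\mathrm E(ah)S_1+\mathrm E(bh)S_2+g$. The function $\tilde g$ ranges over all centered functions whose covariance with $(\varepsilon,\varepsilon^2)$ is $\mathrm E\chi$. The least value of $\mathrm E\tilde g^2$ is thus $(\mathrm E\chi)^TR_0^{-1}\mathrm E\chi$, which identifies $B_*$. □

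**Proof of Theorem 2.3.** We have $\ell_p(\hat\theta)=0$. The constrained infimum is the negative log EL ratio for mean zero of the vectors $Q_nZ_i(\theta_0)$. By the rank condition, an invertible linear map turns their coordinates into

$$x^T(\hat\alpha-\alpha_0)+w_i^T(U_i-J_i\hat\alpha),\tag{14}$$

where $x$ runs through $q$ vectors that are orthonormal for $M^{-1}$, and $w_i$ is as in part (ii).

The average of (14) is $x^T(\hat\alpha-\alpha_0)$. By the proof of (ii), these averages multiplied by $\sqrt{n_1}$ are jointly asymptotically standard normal.

By (5), (6) and (10),

$$\operatorname{avg}\|U_i-J_i\alpha_0-\xi_i\|^2\prec\varrho^2\nu^{-8}\operatorname{avg}\Lambda_i^2\prec\nu^{-8}.$$

Also $\|\hat\alpha-\alpha_0\|\prec\nu^{-4}$ and $\max\|w_i\|\prec1$. Hence (14) differs from $w_i^T\xi_i$ by $o_p(1)$ in empirical mean square.

By (13) and Chebyshev's inequality, the sample second-moment matrix of the $q$-vectors tends to the identity, and their largest norm is $o_p(\sqrt n)$. Fact (F4) completes the proof. □

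**Proof of Theorem 2.4.** By Prékopa's theorem, $\rho_F$ is convex. It is even, vanishes at $0$ and is continuous there. Hence $0<\omega_F(1)<\infty$ and $\omega_F(kx)\le k\omega_F(x)$ for $k\ge1$. Write

$$\mathrm{hel}^2(t)=\int\{f(z)^{1/2}-f(z-t)^{1/2}\}^2dz=2\{1-e^{-\rho_F(t)}\}.$$

(i) Let $r\le\nu^{-2}$. Moving $c$ by at most $r$ changes $m^2/\tau$ by a factor at most $e^3$. If $|c|\ge L^2-1$, or if $c$ is at least a fixed distance from the support, then $m^2/\tau\le\tau\le n^{-10}$. This is because $F$ has exponential tails and its support is an interval. Thus $\sup_{c\in\mathbb R}m^2/\tau\le e^3H(r)+n^{-10}$.

Let $F_r(c)=\mathrm E\Phi\{(c-\varepsilon)/r\}$, so that $F_r'=m/r$. The derivatives of $\sqrt{F_r}$ and $\sqrt{1-F_r}$ are at most $m/(2r\sqrt\tau)$ in absolute value. Moreover,

$$F_r(z-10Lr)-n^{-10}\le F(z)\le F_r(z+10Lr)+n^{-10}.$$

It follows that $\sqrt F$ and $\sqrt{1-F}$ vary by at most $\bar H=CL\{H(r)+n^{-10}\}^{1/2}$ over any interval of length $r$.

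We pass from half-lines to the Hellinger distance by a threshold argument of the kind used in [21] and [11]. The ratio $g(z)=f(z-r)/f(z)$ is nondecreasing on the support. So $\{g\le1-y\}$ is the part of the support to the left of some point $z_y$, and $F(z_y-r)\le(1-y)F(z_y)$. This gives $y\sqrt{F(z_y)}/2\le\bar H$. Therefore

$$\int_{g\le1}f(1-\sqrt g)^2\le\int_0^12y\min(1,4\bar H^2/y^2)\,dy\le CL\bar H^2 .$$

The region where $f(z-r)>f(z)$ is handled symmetrically. Thus

$$\mathrm{hel}^2(r)\le CL^3\{H(r)+n^{-10}\}.$$

If $L^4\gamma\le1$, it follows that $H(r)\ge2\gamma$ whenever $\omega_F(L^4\gamma)<r\le\nu^{-2}$. Hence

$$r_n\le\max\{\nu^2\omega_F(L^4\gamma),\,\nu^{-T}\}.$$

If $L^4\gamma>1$, this bound holds for large $n$ because $r_n\le1$. Finally, $\nu^{-T}\le1/n\le\omega_F(L^4\gamma)/\omega_F(1)$ and $\omega_F(L^4\gamma)\le L^4\nu^8\omega_F(\bar dL_p/n)$. This proves the bound on $r_n$, and Theorem 2.1 gives the rate.

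(ii) We use Fano's inequality with a mixture as reference law, following Yang and Barron [26]. Let $f_*=(1-n^{-2})f+n^{-2}f_C$, where $f_C$ is the Cauchy density. Then $\sup_zf(z-t)/f_*(z)\le Cn^2(1+t^2)$. The inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ gives

$$\mathrm{KL}\{f(\cdot-t),f_*\}\le C(L+|t|)\{\mathrm{hel}^2(t)+n^{-2}\}.$$

The triangle inequality gives $\mathrm{hel}(t)\le(1+|t|/t_n)\,\mathrm{hel}(t_n)$, and convexity gives $\mathrm{hel}^2(t_n)\le Cd/(nL^2)$.

Take $t=X^T(\beta-\beta^*)$ with $\|\beta-\beta^*\|\le t_n$, and average over $X$. The law of the sample under $\beta$ then has divergence $O(d/L)$ from the law under which $Y-X^T\beta^*$ has density $f_*$ and is independent of $X$.

The ball of radius $t_n$ in $\mathbb R^d$ contains $4^d$ points at mutual distance at least $t_n/4$. By Fano's inequality, any test among them errs with average probability at least

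$$1-\frac{O(d/L)+\log2}{d\log4}\ge\frac13$$

for large $n$. An estimate with error below $t_n/8$ would identify the point, which proves (ii). □
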